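# A Truncated Potential for Bandit Gradient Descent: Dynamic regret with k queries per round

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In online convex optimization with multi-point bandit feedback, a player faces convex losses $\ell_1,\dots,\ell_T$ on a set $\mathcal K\subset\mathbb R^d$. In round $t$ it queries $k$ points $y_{t,1},\dots,y_{t,k}$, sees only the values of $\ell_t$ there, and pays their average. Its benchmark is the moving minimizer $x_t^*$ of $\ell_t$ over $\mathcal K$.

**Definition 1.** The $k$-point dynamic regret and the path length are

$$R_T=\sum_{t=1}^T\Big(\frac1k\sum_{i=1}^k\ell_t(y_{t,i})-\ell_t(x_t^*)\Big),\qquad P_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|.$$

Kimpara [2020] studies Online Gradient Descent (OGD) with estimated gradients in this game. In the notation of Sections 2 and 3, the main theorem of that paper asserts that every step size $\eta\le 1/(2G_1)$ gives

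$$\mathbb E R_T\le G_1K_1P_T+G_1K_2+G\log(T)\Big(1+2c+\frac Dr\Big),\tag{1}$$

where

$$K_1=\frac{\|x_1-x_1^*\|-\rho\|x_T-x_T^*\|}{1-\rho},\qquad K_2=\frac1{1-\rho},\qquad \rho=\sqrt{1-\eta\mu}.$$

**This statement is false, so it cannot be proved as printed.** In Section 5, a fixed quadratic loss and a two-point estimator satisfy all its hypotheses and incur linear regret, while (1) promises $O(\log T)$. The gap in the original argument is that it applies a bound of Mokhtari et al. [2016] to surrogate losses. Their minimizers move with the noise of the estimator, and $P_T$ does not count that movement.

We give short, self-contained proofs of two corrected statements.

- Theorem 1 needs no additional hypothesis, and it drops both smoothness and the restriction on $\eta$. The coefficient of $P_T$ is at most $G_1K_2/2$. There is one new term, $\eta G_1^2T/2$, whose order in $\eta$ and $T$ cannot be improved. It follows that the advertised rate $O(K_2(1+P_T)+\log T)$ is guaranteed exactly when $\eta=O(T^{-1/2})$.
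- Theorem 2 removes the new term when $\eta\le1/L$ and the estimator is accurate in every round, as with $d+1$ point feedback.

The original route to the main theorem passes through surrogate losses, a contraction estimate for projected gradient steps, and a recursion for the tracking error. Our proof of Theorem 1 uses none of these. It sums a single two-line inequality.

The closest earlier argument is the telescoping of squared distances by Zinkevich [2003], which Yang et al. [2016] and Zhao et al. [2021] apply to two-point feedback. That argument is of comparable length, but its coefficient of $P_T$ is $\operatorname{diam}(\mathcal K)/\eta$. Since $\operatorname{diam}(\mathcal K)\le 2G/\mu$, this is at most four times our coefficient under the extra assumption $G_1\ge G$. We remove the assumption and the factor by replacing the square with the function of Huber [1964]. Smooth potentials of this kind are used for other notions of regret by Cai et al. [2025] and Soleymani et al. [2026].

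The shrunken feasible set comes from Flaxman et al. [2004], and the estimators and the treatment of bias come from Agarwal et al. [2010]. Section 4 adapts the contraction method of Mokhtari et al. [2016], in the inexact form of Dixit et al. [2018], to the shrunken set.

## 2 Preliminaries

### 2.1 Problem Setting

The set $\mathcal K$ is compact and convex, norms are Euclidean, and $\mathcal B$ is the closed unit ball. Each loss is differentiable on a neighborhood of $\mathcal K$. The assumptions are those of Kimpara [2020], with $x,y$ ranging over $\mathcal K$.

**Assumption 1.** $r\mathcal B\subseteq\mathcal K\subseteq D\mathcal B$ for some $r,D>0$.

**Assumption 2.** $\ell_t(y)\ge\ell_t(x)+\nabla\ell_t(x)^\intercal(y-x)+\frac\mu2\|y-x\|^2$. Here $\mu>0$, as is needed for $K_2$ to be finite.

**Assumption 3.** $\|\nabla\ell_t(x)-\nabla\ell_t(y)\|\le L\|x-y\|$.

**Assumption 4.** $|\ell_t(x)-\ell_t(y)|\le G\|x-y\|$.

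An adaptive adversary chooses $\ell_t$ from the history of the first $t-1$ rounds, and $\mathbb E_t$ is expectation given that history. A completely adaptive adversary may also see the queries of round $t$.

Whenever $\rho$, $K_1$ or $K_2$ appears, we assume $\eta\mu\le1$ so that it is defined. Then $K_2=(1+\rho)/(\eta\mu)$, and so

$$\frac1{\eta\mu}\le K_2\le\frac2{\eta\mu}.\tag{2}$$

We use two textbook facts. Projection onto a closed convex set is nonexpansive. A function $f$ with $\beta$-Lipschitz gradient satisfies $f(x+h)\le f(x)+\nabla f(x)^\intercal h+\frac\beta2\|h\|^2$.

## 3 Gradient descent with k queries

Throughout, $T\ge2$, $\delta=\log(T)/T$ and $\xi=\delta/r$. As in the source, we require $\xi<1$.

> **Algorithm 1** ($k$-point bandit OGD with step size $\eta>0$)
>
> Start from $x_1=0$. In round $t=1,\dots,T$:
> 1. Query $\ell_t$ at $y_{t,1},\dots,y_{t,k}$ and form an estimate $\tilde g_t$.
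> 2. Move to $x_{t+1}=\operatorname{proj}_{(1-\xi)\mathcal K}(x_t-\eta\tilde g_t)$.

The conditions on the estimator are that, for constants $G_1>0$ and $c\ge0$ and all $t,i$:

1. $\|y_{t,i}-x_t\|\le\delta$;
2. $\|\tilde g_t\|\le G_1$;
3. $\|\mathbb E_t\tilde g_t-\nabla\ell_t(x_t)\|\le c\delta$.

The queries are feasible because $(1-\xi)\mathcal K+\xi r\mathcal B\subseteq\mathcal K$.

Our potential is

$$H(z)=\tfrac12\|z\|^2-\tfrac12\big(\|z\|-\tau\big)_+^2,\qquad \tau=\frac{G_1}{2\mu}.$$

It vanishes at $0$, increases with $\|z\|$, and has gradient $\nabla H=\operatorname{proj}_{\tau\mathcal B}$. Thus $H$ is $\tau$-Lipschitz and $\nabla H$ is $1$-Lipschitz. The radius $\tau$ is chosen so that strong convexity pays for the truncation.

**Lemma 1.** If $\|g\|\le G_1$, then for all $z\in\mathbb R^d$ and $\eta>0$,

$$g^\intercal z-\frac\mu2\|z\|^2\le\frac{H(z)-H(z-\eta g)}{\eta}+\frac{\eta G_1^2}{2}.$$

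*Proof.* Add the inequalities

$$g^\intercal\big(z-\nabla H(z)\big)\le G_1\big(\|z\|-\tau\big)_+\le\frac{G_1\|z\|^2}{4\tau}=\frac\mu2\|z\|^2,$$

$$g^\intercal\nabla H(z)\le\frac{H(z)-H(z-\eta g)}\eta+\frac{\eta G_1^2}2.$$

The first uses $(\|z\|-2\tau)^2\ge0$, and the second uses that $\nabla H$ is $1$-Lipschitz. □

**Theorem 1.** Let Assumptions 1, 2 and 4 and conditions 1–3 hold. For every $\eta>0$ and every adaptive adversary, Algorithm 1 satisfies

$$\mathbb ER_T\le\frac{G_1}{2\eta\mu}\,\mathbb E\big[\|x_1-x_1^*\|+P_T\big]+\Big(G+2cD+\frac{GD}r\Big)\log T+\frac{\eta G_1^2T}2.$$

*Proof.* Put $u_t=(1-\xi)x_t^*$ and $z_t=x_t-u_t$, with $x_{T+1}^*=x_T^*$. Projection onto $(1-\xi)\mathcal K$ does not increase the distance to $u_t$, and $H$ is $\tau$-Lipschitz. Hence

$$H(z_t-\eta\tilde g_t)\ge H(x_{t+1}-u_t)\ge H(z_{t+1})-\tau\|x_{t+1}^*-x_t^*\|.$$

So Lemma 1 telescopes. Since $H\ge0$ and $H(z_1)\le\tau\|z_1\|\le\tau\|x_1-x_1^*\|$, we obtain

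$$\sum_{t=1}^T\Big(\tilde g_t^\intercal z_t-\frac\mu2\|z_t\|^2\Big)\le\frac\tau\eta\big(\|x_1-x_1^*\|+P_T\big)+\frac{\eta G_1^2T}2.\tag{3}$$

The vector $z_t$ is determined by the first $t-1$ rounds and has norm at most $2D$. Strong convexity and condition 3 therefore give

$$\ell_t(x_t)-\ell_t(u_t)\le\nabla\ell_t(x_t)^\intercal z_t-\frac\mu2\|z_t\|^2\le\mathbb E_t\Big[\tilde g_t^\intercal z_t-\frac\mu2\|z_t\|^2\Big]+2cD\delta.$$

Replacing $x_t$ by $y_{t,i}$ and $u_t$ by $x_t^*$ on the left costs at most $G\delta+GD\xi$. Average over $i$, sum over $t$, take expectations, and apply (3) with $T\delta=\log T$. □

The proof never uses that $x_t^*$ is a minimizer. It applies to any comparators in $\mathcal K$ that are determined before their round.

To compare with (1), take $\eta\le(\mu G_1T)^{-1/2}$. The last term of Theorem 1 is then at most $G_1/(2\eta\mu)$, so (2) gives

$$\mathbb ER_T\le\frac{G_1K_2}2\,\mathbb E\big[1+\|x_1-x_1^*\|+P_T\big]+\Big(G+2cD+\frac{GD}r\Big)\log T.$$

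This is the advertised rate, and any $\eta=O(T^{-1/2})$ gives it with a different constant. The logarithmic term agrees with the last display of the original proof. There the term $2c\delta DT$ equals $2cD\log T$, although it is printed as $2cG\log T$ in (1).

## 4 Feedback from d + 1 points

Now strengthen condition 3 by removing the expectation:

$$\|\tilde g_t-\nabla\ell_t(x_t)\|\le c\delta\quad\text{for all }t.\tag{4}$$

For example, query $x_t$ and $x_t+\delta e_1,\dots,x_t+\delta e_d$, and set

$$\tilde g_t=\frac1\delta\sum_{i=1}^d\big(\ell_t(x_t+\delta e_i)-\ell_t(x_t)\big)e_i.$$

By convexity and smoothness, each coordinate of $\tilde g_t-\nabla\ell_t(x_t)$ lies in $[0,L\delta/2]$. So (4) holds with $c=\sqrt d\,L/2$.

**Theorem 2.** Let Assumptions 1–4, condition 1 and (4) hold, and let $\eta\le1/L$. Even against a completely adaptive adversary,

$$R_T\le GK_2P_T+GK_1+G\log(T)\Big(1+\frac Dr+\frac2\mu\Big(c+\frac{LD}r\Big)\Big).$$

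*Proof.* The map $x\mapsto x-\eta\nabla\ell_t(x)$ is $(1-\eta\mu)$-Lipschitz on $(1-\xi)\mathcal K$. For a $C^2$ loss, this holds because its Jacobian is symmetric with eigenvalues in $[0,1-\eta\mu]$. The general case follows by mollification, which preserves $\mu$ and $L$ and is possible since $(1-\xi)\mathcal K+\delta\mathcal B\subseteq\mathcal K$.

Put $u_t=(1-\xi)x_t^*$, $a_t=\|x_t-u_t\|$ and $\varepsilon=c\delta+LD\xi$. Scaling the optimality condition for $x_t^*$ gives $\nabla\ell_t(x_t^*)^\intercal(w-u_t)\ge0$ for all $w\in(1-\xi)\mathcal K$. Equivalently,

$$u_t=\operatorname{proj}_{(1-\xi)\mathcal K}\big(u_t-\eta\nabla\ell_t(x_t^*)\big).$$

By nonexpansiveness, (4), and $\|\nabla\ell_t(u_t)-\nabla\ell_t(x_t^*)\|\le LD\xi$,

$$\|x_{t+1}-u_t\|\le\big\|x_t-\eta\nabla\ell_t(x_t)-u_t+\eta\nabla\ell_t(u_t)\big\|+\eta\varepsilon\le\rho a_t+\eta\varepsilon,$$

where we used $1-\eta\mu\le\rho$. Add $\|u_{t+1}-u_t\|$ to bound $a_{t+1}$, and sum over $t<T$:

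$$(1-\rho)\sum_{t=1}^Ta_t\le a_1-\rho a_T+(1-\xi)P_T+\eta\varepsilon T.$$

Here $a_1=(1-\xi)\|x_1^*\|$ and $a_T\ge\|x_T-x_T^*\|-\xi(\|x_1^*\|+P_T)$. Together with (2), this yields

$$\sum_{t=1}^Ta_t\le K_1+K_2P_T+\frac{2\varepsilon T}\mu.$$

Finally, round $t$ contributes at most $G(\delta+a_t+D\xi)$ to $R_T$. □

This also repairs Theorem 2 of Kimpara [2020]. The constants $K_1$ and $K_2$ change places, their factor $dG$ becomes $G$, and the coefficient of $\log T$ is larger. The step size is limited by $1/L$ in place of $1/(2dG)$.

## 5 Counterexamples

**The main theorem fails, and a term of order $\eta T$ is necessary.** This is the familiar noise floor of stochastic gradient descent with a constant step. Let $\mathcal K=[-1,1]\times[-4,4]$, and in every round use

$$\ell(p,q)=\tfrac12(p+2)^2+\tfrac12q^2.$$

Assumptions 1–4 hold with $\mu=L=r=1$ and $G=D=5$. The minimizer is $(-1,0)$, so $P_T=0$.

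Let $s_t$ be independent uniform signs and $w_t=(1,s_t)/\sqrt2$. At $x_t=(p_t,q_t)$, use the two-point estimator

$$\tilde g_t=\frac{\ell(x_t+\delta w_t)-\ell(x_t-\delta w_t)}{\delta}\,w_t=\big(p_t+2+s_tq_t,\ \ q_t+s_t(p_t+2)\big).$$

It is unbiased and has norm at most $2G$, so conditions 1–3 hold with $G_1=10$ and $c=0$.

Take $\eta\le1/20$ and $T\ge9$, so that $\xi\le1/4$. The projection acts coordinatewise, and

$$q_{t+1}=(1-\eta)q_t-\eta s_t(p_t+2).$$

Indeed, $1\le p_t+2\le3$, so by induction the right side stays in $[-3,3]$, where the projection does nothing. Squaring gives $\mathbb Eq_{t+1}^2\ge(1-2\eta)\mathbb Eq_t^2+\eta^2$, and hence

$$\mathbb Eq_t^2\ge\frac\eta2\big(1-(1-2\eta)^{t-1}\big).$$

By convexity, round $t$ contributes at least $\ell(x_t)-\ell(-1,0)\ge q_t^2/2$ to the regret. Therefore

$$\mathbb ER_T\ge\frac{\eta T}4-\frac18.\tag{5}$$

The right side of (1) is at most $20/\eta+30\log T$. The same is true if $K_1$ and $K_2$ are exchanged, since $K_1\le K_2$ here. For $\eta=1/20$ and $T=10^5$, the expected regret exceeds $1249$ and the claimed bound is below $746$.

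More generally, (5) is compatible with a bound $O(K_2(1+P_T)+\log T)$ only if $\eta=O(T^{-1/2})$.

**With random estimators, $K_1$ cannot be kept in either position.** Let $\mathcal K=[-2,2]$, $\ell_t(x)=x^2/2$ for $t<T$, and $\ell_T(x)=(x-b)^2/2$ with $b\in\{0,2\}$. Query $x_t\pm\delta s_t$, and let $\tilde g_t$ be the central difference quotient plus $s_t$. Then $G=4$, $G_1=5$, $c=0$, $\mu=1$, and

$$x_T=-\eta\sum_{t<T}(1-\eta)^{T-1-t}s_t.$$

Fix a large $T$ and let $\eta\to0$, so that $\eta K_2\to2$ and $\eta G_1^2T/2\to0$.

- If $b=2$, then $K_1P_T+K_2=K_2(1-2\rho|x_T-2|)\to-\infty$.
- If $b=0$, then $\mathbb E[K_2P_T+K_1]\to-2\,\mathbb E|s_1+\dots+s_{T-1}|=-\Theta(\sqrt T)$.

So either ordering can make the bound negative, even with the new term added, whereas $R_T\ge0$.

**With $d+1$ points, the condition $\eta\le1/(2dG)$ is not enough.** Let $\mathcal K=[-\frac3{16},\frac3{16}]$ and $\ell_t(x)=(x-\frac1{16})^2$. We may take $r=\frac3{16}$, $G=\mu=\frac12$, $L=2$ and $\eta=1=1/(2dG)$. Once $\delta\le\frac18$, the forward difference estimator gives $x_{t+1}=\frac18-\delta-x_t$. Every odd round then queries $0$, so $R_T\ge T/1024$ although $P_T=0$. Since $\eta=2/L$ here, the step size condition in Theorem 2 is necessary up to a factor of two.
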